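\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Diag}{\operatorname{diag}}

\begin{document}

\title{A Short Proof of the Singular Value Decomposition of Yee's
Single-Curl Operator on a Simple Cubic Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article concerns the explicit singular value decomposition (SVD)
found by Chern, Hsieh, Huang, Lin, and Wang for Yee's discrete curl on
a simple cubic lattice, when the Bloch phases are not all equal to
one. We give a short, self-contained proof that produces exactly their
singular vectors. In each Fourier mode, the SVD is Cramer's rule for a
$3\times3$ unitary matrix. Neither an eigendecomposition of the double
curl nor a Householder reduction is needed. The singular vectors depend
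on two nonzero real parameters. One scalar equation shows that they are
well defined provided three weighted mesh lengths are not all equal,
which is weaker than the original condition. For nonsingular
constitutive matrices, we also recover the reduction of the discrete
Maxwell eigenvalue problem to two thirds of its size.
\end{abstract}

% ======================================================================
\section{Introduction}
% ======================================================================

In chiral and other complex media, the electric field $E$ and the
magnetic field $H$ are coupled through the constitutive relations. Fast
band structure solvers for such media therefore work with the curl
itself, and not only with the double curl. At frequency $\omega$, the
fields satisfy
\begin{equation}\label{eq:maxwell}
 \nabla\times E=\imath\omega(\zeta E+\mu H),\qquad
 \nabla\times H=-\imath\omega(\varepsilon E+\xi H),
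\end{equation}
with permittivity $\varepsilon$, permeability $\mu$, and
magnetoelectric parameters $\xi$ and $\zeta$. On the simple cubic
lattice generated by $\ba_\ell=ae_\ell$, $\ell=1,2,3$, a Bloch wave with
wave vector $2\pi\bk\in\mathbb{R}^3$ is a solution that is multiplied
by $e^{\imath2\pi\bk\cdot\ba_\ell}$ under $\bx\mapsto\bx+\ba_\ell$.
Yee's scheme \cite{Yee} with $n$ grid cells turns \eqref{eq:maxwell}
into the $6n\times6n$ generalized eigenvalue problem (GEP)
\begin{equation}\label{eq:gep}
 \begin{bmatrix}C&0\\0&C^*\end{bmatrix}x=\omega Bx,\qquad
 B=\imath\begin{bmatrix}\zeta_d&\mu_d\\-\varepsilon_d&-\xi_d\end{bmatrix},
\end{equation}
where $C$ is the discrete curl and the subscript $d$ marks discretized
coefficients. The large null space of $C$ obstructs the computation of
the smallest positive eigenvalues. The main theorem of Chern, Hsieh,
Huang, Lin, and Wang \cite[Theorem~2.5]{CHHLW} is an explicit singular
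value decomposition (SVD) of $C$. It allows this null space to be
deflated, and its factors can be applied by the fast Fourier transform
(FFT).

We know of two routes to such a decomposition. (i) The proof in
\cite{CHHLW}, which builds on \cite{HHLW}, goes through the double
curl. It shows by a trigonometric computation that a normalizing matrix
has full rank, constructs orthonormal eigenvectors of $C^*C$ and of
$CC^*$, and matches the two families by evaluating four block products.
This route is carried to other lattices in \cite{HLLa}; see also
\cite[Theorem~2.2]{LGHLL}. For real Fourier symbols, a basis of the same
kind is verified by direct calculation in \cite[Theorem~3.2]{SLLL}.
(ii) The simplest earlier argument known to us, and the closest to
ours, is that of Huang, Li, Li, Lin, Lin, and Tian
\cite[Section~6]{HLLb}. They split $C$ into $3\times3$ complex
skew-symmetric matrices. For each one they construct a complex
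Householder matrix and evaluate the resulting congruence, which gives
the canonical form of a skew-symmetric matrix (see \cite{Youla}). Their
basis comes from the Householder matrix. It needs no auxiliary
parameters, but it is not the basis specified in \cite{CHHLW}.

We keep the Fourier basis and the singular vectors of \cite{CHHLW}, and
the splitting into $3\times3$ matrices of \cite{HLLb}. We also use the
classical fact that, up to the determinant, each column of a $3\times3$
unitary matrix is the conjugate of the cross product of the other two.
This is familiar, for example, in lattice gauge computations
\cite[Appendix~A.1]{CBBBR}. The contributions of this article are as
follows.
\begin{itemize}
\item We observe that this fact already is the SVD of each $3\times3$
  matrix. We start from a basis that is orthonormal by construction and
  read off the formulas of \cite{CHHLW} afterwards. Thus there are no
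  orthogonality relations, eigenvector equations, or block products to
  verify, as in (i), and no reflector to construct or congruence to
  evaluate, as in (ii).
\item We replace the trigonometric appendix of \cite{CHHLW} by one
  scalar equation. It needs only that the Bloch phases are not all one,
  that the two parameters are real and nonzero, and that at least one
  of the two inequalities imposed on them in \cite{CHHLW} holds.
\end{itemize}

Section~\ref{sec:svd} contains the complete proof of the SVD.
Section~\ref{sec:nf}, which is not needed for that proof, derives the
consequences for \eqref{eq:gep}. Section~\ref{sec:concl} concludes.

We write $\overline{X}$, $X^\top$, and $X^*$ for the conjugate, the
transpose, and the conjugate transpose of $X$. The Kronecker product is
$\otimes$, the Euclidean norm is $\|\cdot\|$, and $\imath=\sqrt{-1}$.
The cross product on $\mathbb{C}^3$ is the bilinear one, so that
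$x^\top(y\times z)=\det[x,y,z]$. Statement numbers in \cite{CHHLW}
refer to the arXiv version.

% ======================================================================
\section{Singular value decomposition of the discrete curl}
\label{sec:svd}
% ======================================================================

We first describe $C$. Let $n_\ell$ be the number of grid points and
$\delta_\ell>0$ the mesh length in direction $\ell$, and put
$n=n_1n_2n_3$. Then
\begin{equation}\label{eq:C}
 C=\begin{bmatrix}0&-C_3&C_2\\C_3&0&-C_1\\-C_2&C_1&0\end{bmatrix},
 \qquad
 \begin{aligned}
 C_1&=\delta_1^{-1}(I_{n_3}\otimes I_{n_2}\otimes K_1),\\
 C_2&=\delta_2^{-1}(I_{n_3}\otimes K_2\otimes I_{n_1}),\\
 C_3&=\delta_3^{-1}(K_3\otimes I_{n_2}\otimes I_{n_1}),
 \end{aligned}
\end{equation}
where
\[
 K_\ell=\begin{bmatrix}0&I_{n_\ell-1}\\
 e^{\imath2\pi\bk\cdot\ba_\ell}&0\end{bmatrix}-I_{n_\ell}.
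\]
Let $F_\ell$ be the matrix with columns
\begin{equation}\label{eq:F}
 n_\ell^{-1/2}\,[1,z,\ldots,z^{n_\ell-1}]^\top,\qquad
 z=e^{\imath2\pi(m+\bk\cdot\ba_\ell)/n_\ell},\quad m=0,\ldots,n_\ell-1.
\end{equation}
It is a unitary diagonal matrix times the unitary Fourier matrix, so
$T=F_3\otimes F_2\otimes F_1$ is unitary. Since
$z^{n_\ell}=e^{\imath2\pi\bk\cdot\ba_\ell}$, the column \eqref{eq:F} is
an eigenvector of $K_\ell$ with eigenvalue $z-1$. Hence
$\Lambda_\ell=T^*C_\ell T$ is diagonal, and
\begin{equation}\label{eq:root}
 (I_n+\delta_\ell\Lambda_\ell)^{n_\ell}
 =e^{\imath2\pi\bk\cdot\ba_\ell}I_n,\qquad \ell=1,2,3.
\end{equation}

Following \cite{CHHLW}, fix a vector $w=[\alpha,\beta,1]^\top$ and set
\[
 \Lambda_q=\sum_{\ell=1}^3\Lambda_\ell^*\Lambda_\ell,\qquad
 \Lambda_p=\begin{bmatrix}\beta\Lambda_3-\Lambda_2\\
 \Lambda_1-\alpha\Lambda_3\\ \alpha\Lambda_2-\beta\Lambda_1\end{bmatrix}.
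\]
Our assumptions are the following.
\begin{itemize}
\item[(A1)] $\bk\cdot\ba_\ell\notin\mathbb{Z}$ for at least one $\ell$.
\item[(A2)] $\alpha$ and $\beta$ are real and nonzero, and
  $\alpha\delta_1$, $\beta\delta_2$, $\delta_3$ are not all equal.
\end{itemize}

If a matrix consists of diagonal $n\times n$ blocks, its $j$th
\emph{mode} is the small matrix formed by the $(j,j)$ entries of the
blocks. Sums, products, conjugates, and adjoints of such matrices are
computed mode by mode. For a given $j$, we write
$\lambda\in\mathbb{C}^3$ for the vector with entries
$\lambda_\ell=(\Lambda_\ell)_{jj}$. The modes of $\Lambda_q$ and
$\Lambda_p$ are then $\|\lambda\|^2$ and $w\times\lambda$. By
\eqref{eq:C}, the mode of $(I_3\otimes T)^*C(I_3\otimes T)$ is the
$3\times3$ matrix $L$ given by $Lv=\lambda\times v$.

\begin{lemma}\label{lem:indep}
Under {\rm(A1)} and {\rm(A2)}, the vectors $\lambda$ and $w$ are
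linearly independent in every mode. Hence $\Lambda_q$ is positive
definite and $\Lambda_p$ has full column rank.
\end{lemma}

\begin{proof}
Suppose that $\lambda=tw$ with $t\in\mathbb{C}$. By \eqref{eq:root},
$|1+\delta_\ell w_\ell t|^2=1$. As $\delta_\ell w_\ell$ is real and
nonzero, this says
\[
 2\operatorname{Re}t+\delta_\ell w_\ell|t|^2=0,\qquad\ell=1,2,3.
\]
Two of the numbers $\delta_\ell w_\ell$ differ, so $t=0$. Then
$\lambda=0$, and \eqref{eq:root} contradicts (A1).
\end{proof}

The lemma allows us to define, as in \cite{CHHLW},
\begin{equation}\label{eq:Pi}
\begin{gathered}
 \Pi_0=\begin{bmatrix}\Lambda_1\\\Lambda_2\\\Lambda_3\end{bmatrix}
 \Lambda_q^{-1/2},\qquad
 \Pi_2=\overline{\Lambda_p}\,(\Lambda_p^*\Lambda_p)^{-1/2},\\
 \Pi_1=(I_{3n}-\Pi_0\Pi_0^*)(w\otimes I_n)
 (\Lambda_p^*\Lambda_p\Lambda_q^{-1})^{-1/2},
\end{gathered}
\end{equation}
and
\begin{equation}\label{eq:PQ}
\begin{aligned}
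 Q&=[Q_1,\ Q_2,\ Q_0]=(I_3\otimes T)\,[\Pi_1,\ \Pi_2,\ \Pi_0],\\
 P&=[P_2,\ P_1,\ P_0]=(I_3\otimes T)\,
 [-\overline{\Pi_2},\ \overline{\Pi_1},\ \overline{\Pi_0}].
\end{aligned}
\end{equation}

\begin{theorem}[SVD of the discrete curl]\label{thm:svd}
Under {\rm(A1)} and {\rm(A2)}, the matrices $P$ and $Q$ in
\eqref{eq:PQ} are unitary, and
\begin{equation}\label{eq:svd}
 C=P\Diag(\Lambda_q^{1/2},\Lambda_q^{1/2},0)\,Q^*=P_r\Sigma_rQ_r^*,
\end{equation}
where $P_r=[P_2,P_1]$, $Q_r=[Q_1,Q_2]$, and
$\Sigma_r=\Diag(\Lambda_q^{1/2},\Lambda_q^{1/2})$.
\end{theorem}

\begin{proof}
Fix a mode. By Lemma~\ref{lem:indep}, the Gram--Schmidt process gives
orthonormal vectors $u_0,u_1$ with
\begin{equation}\label{eq:gs}
 \lambda=\sigma u_0,\qquad w=(u_0^*w)\,u_0+\nu u_1,\qquad
 \sigma=\|\lambda\|>0,\quad\nu>0.
\end{equation}
Complete them to a unitary matrix $U=[u_1,u_2,u_0]$, choosing the phase
of $u_2$ so that $\det U=-1$. Cramer's rule reads
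\begin{equation}\label{eq:cramer}
 [\overline{u_1},\ \overline{u_2},\ \overline{u_0}]=(U^\top)^{-1}
 =-[u_2\times u_0,\ u_0\times u_1,\ u_1\times u_2].
\end{equation}
Its first two columns give
\begin{equation}\label{eq:small}
 LU=\sigma\,[u_0\times u_1,\ u_0\times u_2,\ 0]
 =[-\overline{u_2},\ \overline{u_1},\ \overline{u_0}]
 \Diag(\sigma,\sigma,0).
\end{equation}
This is an SVD of $L$, because the columns
$-\overline{u_2},\overline{u_1},\overline{u_0}$ are orthonormal.

By \eqref{eq:gs} and \eqref{eq:cramer},
$w\times\lambda=\sigma\nu\,u_1\times u_0=\sigma\nu\,\overline{u_2}$.
Thus $\Lambda_q$, $\overline{\Lambda_p}$, and $\Lambda_p^*\Lambda_p$
have the modes $\sigma^2$, $\sigma\nu u_2$, and $\sigma^2\nu^2$. By
\eqref{eq:Pi}, the modes of $\Pi_0$, $\Pi_1$, and $\Pi_2$ are therefore
\[
 \frac{\lambda}{\sigma}=u_0,\qquad
 \frac{w-u_0u_0^*w}{\nu}=u_1,\qquad
 \frac{\sigma\nu u_2}{\sigma\nu}=u_2.
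\]
This holds in every mode, so $P$ and $Q$ are unitary, and
\eqref{eq:small} is the identity
$CQ=P\Diag(\Lambda_q^{1/2},\Lambda_q^{1/2},0)$.
\end{proof}

The intermediate results of route (i) are now consequences. Indeed,
\eqref{eq:svd} gives
\[
 C^*C=Q\Diag(\Lambda_q,\Lambda_q,0)\,Q^*,\qquad
 CC^*=P\Diag(\Lambda_q,\Lambda_q,0)\,P^*,
\]
with null spaces spanned by $Q_0$ and $P_0$. These are Theorems~2.3
and~2.4 of \cite{CHHLW}. The factors are unchanged, so a product with
$P$ or $Q$ still costs three three-dimensional FFTs and $O(n)$ further
operations. If any choice of singular vectors is acceptable, as in
route (ii), then $w$ can be discarded. In that case
\eqref{eq:cramer} and \eqref{eq:small} are the whole argument, since
they hold for every unitary $U$ with $\det U=-1$ and
$\lambda=\|\lambda\|u_0$.

We close this section by checking that Theorem~\ref{thm:svd} has the
full strength of \cite[Theorem~2.5]{CHHLW}.
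\begin{itemize}
\item {\bf The wave vector.} In \cite{CHHLW}, $\bk$ is nonzero with
  entries in $[0,1/(2a)]$. (This is the range used in the appendix; the
  statements there are written for $a=1$.) Such a vector satisfies
  (A1). If (A1) fails, then $\lambda=0$ in some mode and $\Pi_0$ is
  undefined.
\item {\bf The parameters.} In \cite{CHHLW}, both
  $\alpha\delta_1\ne\beta\delta_2$ and $\delta_3\ne\beta\delta_2$ are
  required, whereas (A2) asks for only one of them. That $\alpha$ and
  $\beta$ are real is implicit there, as they are never conjugated. Our
  proof uses (A1) and (A2) only through Lemma~\ref{lem:indep}, so it
  applies whenever the matrices \eqref{eq:Pi} are defined.
\item {\bf The formulas.} With $T_1=w\otimes T$, the paper \cite{CHHLW}
  also writes
  \begin{gather*}
   P_2=CT_1(\Lambda_p^*\Lambda_p)^{-1/2},\qquad
   Q_2=C^*T_1(\Lambda_p^*\Lambda_p)^{-1/2},\\
   P_1=(I_{3n}-P_0P_0^*)T_1(\Lambda_p^*\Lambda_p\Lambda_q^{-1})^{-1/2}.
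  \end{gather*}
  These agree with \eqref{eq:PQ} because $w$ is real,
  $Lw=-w\times\lambda$, and $L^*w=\overline{w\times\lambda}$. Our
  $\Pi_1$ is the projection by which $Q_1$ is defined in \cite{CHHLW}.
  Its entrywise expansion in the arXiv version omits a factor
  $\Lambda_q^{-1}$; compare \cite[Theorem~2.2]{LGHLL}.
\end{itemize}

% ======================================================================
\section{The reduced eigenvalue problems}\label{sec:nf}
% ======================================================================

For completeness, we derive the reductions of \eqref{eq:gep} introduced
in \cite[Sections~3 and~4]{CHHLW}. Put
\[
 W=\Diag(P_r,Q_r),\qquad V=\Diag(Q_r,P_r),\qquad
 S=\Diag(\Sigma_r,\Sigma_r),
\]
so that $\Diag(C,C^*)=WSV^*$ by Theorem~\ref{thm:svd}.

\begin{theorem}\label{thm:red}
Assume {\rm(A1)} and {\rm(A2)}, and let $B$ be nonsingular. Then the GEP
\eqref{eq:gep} and the $4n\times4n$ matrix
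\[
 N=S^{1/2}V^*B^{-1}WS^{1/2}
\]
have the same nonzero eigenvalues, with the same algebraic
multiplicities. The range of $X=B^{-1}WS^{1/2}$ is an invariant
subspace of \eqref{eq:gep} that contains all generalized eigenvectors
for these eigenvalues.
\end{theorem}

\begin{proof}
With $Y=S^{1/2}V^*$, we have $B^{-1}\Diag(C,C^*)=XY$ and $N=YX$. The
first claim is the standard identity
$\det(\omega I_{6n}-XY)=\omega^{2n}\det(\omega I_{4n}-YX)$
\cite[Theorem~1.3.22]{HJ}. The range of $X$ is invariant because
$(XY)X=XN$. Finally, $XY$ maps each generalized eigenspace for a nonzero
eigenvalue onto itself, so that space lies in the range of $X$.
\end{proof}

The proof of \cite[Theorem~3.1]{CHHLW} also asserts that $N$ is
nonsingular, but this needs more than the nonsingularity of $B$. If $B$
maps a null vector $x$ of $V^*$ to the first column of $W$, then
$NS^{-1/2}e_1=S^{1/2}V^*x=0$. The assertion does hold under the
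definiteness assumption of \cite[Section~4]{CHHLW}. By a Schur
complement, that assumption is equivalent to
\begin{equation}\label{eq:M}
 M=\begin{bmatrix}\varepsilon_d&\xi_d\\\zeta_d&\mu_d\end{bmatrix}
 \quad\text{is Hermitian positive definite.}
\end{equation}
Write $J_m=\left[\begin{smallmatrix}0&I_m\\-I_m&0\end{smallmatrix}\right]$,
so that $B=\imath J_{3n}M$.

\begin{theorem}\label{thm:hpd}
Assume {\rm(A1)}, {\rm(A2)}, and \eqref{eq:M}. Then
$B_r=\imath J_{2n}S^{-1}$ is Hermitian,
$A_r=W^*J_{3n}M^{-1}J_{3n}^*W$ is Hermitian positive definite, and $N$
is nonsingular. The problem $Ny=\omega y$ is equivalent to
\begin{equation}\label{eq:hpd}
 B_ry_r=\omega^{-1}A_ry_r,\qquad y_r=S^{1/2}y,
\end{equation}
and all eigenvalues of \eqref{eq:gep} are real.
\end{theorem}

\begin{proof}
The Hermitian matrices $\imath J_{2n}$ and $S^{-1}$ commute, and $W$ has
full column rank. This gives the claims on $B_r$ and $A_r$. From
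$W^*J_{3n}=J_{2n}V^*$ and $M^{-1}J_{3n}^*=\imath B^{-1}$ we obtain
\[
 A_r=\imath J_{2n}V^*B^{-1}W=B_rS^{1/2}NS^{-1/2}.
\]
Hence $N$ is nonsingular and the equivalence holds. For an eigenpair of
\eqref{eq:hpd}, the number $\omega^{-1}=y_r^*B_ry_r/y_r^*A_ry_r$ is real.
Theorem~\ref{thm:red} now gives the last claim.
\end{proof}

% ======================================================================
\section{Conclusions}\label{sec:concl}
% ======================================================================

We have proved the SVD of Chern, Hsieh, Huang, Lin, and Wang, with their
singular vectors, under the weaker assumptions (A1) and (A2). After the
Fourier transform, the proof has two steps. One scalar equation shows
that the symbol $\lambda$ and the vector $w$ are independent. Cramer's
rule, applied to the unitary matrix obtained by orthonormalizing and
completing them, then gives both the decomposition and the formulas for
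its factors. The eigendecompositions of the double curl, from which the
original proof starts, follow by multiplication.

\end{document}
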